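# A one-inequality proof of local optimality in the ODE approach to multiple choice polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Wu proved that a sufficiently accurate rounding of an equilibrium of their softmax ODE is a local optimum of the underlying multiple choice polynomial programming (MCPP) problem. We derive their result, with its original hypotheses and constants, from a single one-sided inequality. The inequality compares a choice used by the rounded point with a choice of least cost, and it shows that these two kinds of choices coincide. The same argument covers inexact equilibria, replaces block sizes by support sizes, and shows that local optimality needs only one of the two conditions on the temperature. A quadratic example shows that the refined conditions are sharp.

**Keywords:** Pseudo-Boolean optimization; Multiple choice constraint; Softmax; Local optimality; Logit equilibrium

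## 1 Introduction

Let $f$ be a polynomial in $n$ variables, grouped into blocks $x^{(1)},\dots,x^{(m)}$ of sizes $d_1,\dots,d_m\geq 2$. Multiple choice polynomial programming (MCPP) is the problem

$$
\min_{x\in\{0,1\}^n} f(x)\quad\text{s.t.}\quad \sum_{i=1}^{d_j}x^{(j)}_i=1,\quad j\in[m],
\tag{1.1}
$$

where $[m]=\{1,\dots,m\}$. Its instances include MAX-$k$-CUT and the calculation of the star discrepancy [7].

Continuous dynamics have been applied to discrete problems since the Hopfield network [3], and softmax equations for variables with several states appear in the mean-field method of Peterson and Söderberg [6]. Starting from simulated annealing [4], Shao and Wu [7] proposed to solve (1.1) by integrating

$$
\frac{\mathrm{d}y^{(j)}}{\mathrm{d}t}=-y^{(j)}+\sigma\big(-\Phi^{(j)}(y);1/T\big),\quad j\in[m],
\tag{1.2}
$$

and rounding the equilibrium that is reached. Here $T>0$ is the temperature, $\Phi^{(j)}_i=\partial f/\partial x^{(j)}_i$, and $\sigma_i(z;\beta)=e^{\beta z_i}/\sum_k e^{\beta z_k}$. Their main theoretical result [7, Proposition 3.3] gives explicit conditions under which the rounded point solves the zero-temperature equilibrium equation and is a local optimum.

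Related results are known in other settings. The equilibria of (1.2) are the logit equilibria of the game in which every block has payoff $-f$, and McKelvey and Palfrey [5, Theorem 2] showed that their limits as $T\to0$ are Nash equilibria. Banerjee, Mahapatra and Chaudhury [1] recently matched the one-flip minima of an Ising problem with the local minima of a polynomial relaxation. Neither result supplies the finite-temperature criterion of [7], and the proof given there is the only one known to us.

That proof has two stages. A two-sided estimate shows that the choices in the support of a rounded block have equal costs. A second estimate shows that all other choices cost strictly more. Each stage needs its own transfer from the equilibrium to the rounded point.

We compare instead a choice in the support with a choice of *least cost*. Their cost difference is nonnegative by definition, so one upper bound suffices, and the two conditions on the temperature turn out to be the two possible values of that bound. The ingredients (the softmax ratio, the Lipschitz constant and the gap) are those of [7]. Comparing a used strategy with a better one is also the standard idea behind the limit theorem of [5]. Our contribution is to reduce the whole criterion to one such comparison. No result of these papers is used in the proofs.

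Section 2 fixes the notation, and Section 3 contains the statement and its complete proof. Section 4 records what else the same inequality gives and shows that this is sharp. Section 5 closes with a short discussion.

## 2 The ODE approach: Equilibria and their roundings

As in [7], we take $f$ to be affine in each block. This can always be arranged without changing its feasible values, by lowering powers of a variable and deleting monomials that contain two different variables of one block. Thus, if $x'$ agrees with $x$ outside block $j$, then

$$
f(x')-f(x)=\big(x'^{(j)}-x^{(j)}\big)\cdot\Phi^{(j)}(x).
\tag{2.1}
$$

We call $\Phi^{(j)}_i(x)$ the *cost* of choice $i$ in block $j$.

An equilibrium $\bar y$ of (1.2) satisfies $\bar y^{(j)}=\sigma(-\Phi^{(j)}(\bar y);1/T)$ for every $j$. Its entries therefore lie in $(0,1)$, and dividing two of them gives

$$
\Phi^{(j)}_i(\bar y)-\Phi^{(j)}_k(\bar y)=T\ln\frac{\bar y^{(j)}_k}{\bar y^{(j)}_i}.
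\tag{2.2}
$$

Equilibria are rounded into the finite set

$$
\bar{\mathcal X}=\bar B_{d_1}\times\dots\times\bar B_{d_m},\qquad
\bar B_d=\big\{\chi^A/|A| : \varnothing\neq A\subseteq[d]\big\},
$$

where $\chi^A$ is the indicator vector of $A$. Let $\hat\sigma(z)\in\bar B_d$ be the uniform probability vector on the indices at which $z$ is largest. The zero-temperature equilibrium equation is

$$
\hat y^{(j)}=\hat\sigma\big(-\Phi^{(j)}(\hat y)\big),\quad j\in[m].
\tag{2.3}
$$

For $\hat y\in\bar{\mathcal X}$, it says that the support of each block is exactly the set of least-cost choices. In the language of games, $\hat y$ is a quasi-strict equilibrium [2].

## 3 Numerical analysis

**Definition 3.1** (local optimality [7]). A point $x\in\bar{\mathcal X}$ is a *local optimum of $f$ in $\bar{\mathcal X}$* if $f(x')\geq f(x)$ for every $x'\in\bar{\mathcal X}$ that differs from $x$ in at most one block.

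Put $\hat d=\max_j d_j$. Let $L$ be a common Lipschitz constant of all the $\Phi^{(j)}_i$ on $[0,1]^n$ for the norm $\|\cdot\|_\infty$. Let $\mathsf g$ be the smallest nonzero value of $|\Phi^{(j)}_i(x)-\Phi^{(j)}_k(x)|$ over $x\in\bar{\mathcal X}$, $j\in[m]$ and $i,k\in[d_j]$. We set $\mathsf g=+\infty$ if there is no such value, and $T/(2L)=+\infty$ if $L=0$.

**Proposition 3.2** (Shao and Wu [7, Proposition 3.3]). *Let $\bar y$ be an equilibrium of (1.2) and let $\hat y\in\bar{\mathcal X}$. Suppose that $\varepsilon=\|\hat y-\bar y\|_\infty>0$ satisfies*

$$
\hat d\varepsilon<\frac12,\qquad
\frac{\varepsilon}{\ln(1/(\hat d\varepsilon)-1)}<\frac{T}{2L},\qquad
T\ln\frac{1+\hat d\varepsilon}{1-\hat d\varepsilon}+2L\varepsilon<\mathsf g.
\tag{3.1}
$$

*Then Eq. (2.3) holds, and $\hat y$ is a local optimum of $f$ in $\bar{\mathcal X}$.*

*Proof.* Fix a block $j$, and write $a=\Phi^{(j)}(\hat y)$, $p=\bar y^{(j)}$ and $\hat y^{(j)}=\chi^A/|A|$. Take any $i\in A$ and any $k$ minimizing $a_k$. Then

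$$
0\;\leq\; a_i-a_k\;\leq\; 2L\varepsilon+T\ln\frac{p_k}{p_i}\;\leq\; 2L\varepsilon+T\ln\frac{\chi^A_k+\hat d\varepsilon}{1-\hat d\varepsilon}.
\tag{3.2}
$$

The second inequality is Eq. (2.2) with the Lipschitz bound, and the third holds because $\big\||A|p-\chi^A\big\|_\infty\leq\hat d\varepsilon$.

By (3.1), the right side of (3.2) is negative if $\chi^A_k=0$ and less than $\mathsf g$ if $\chi^A_k=1$. Hence $k\in A$ and, by the definition of $\mathsf g$, $a_i=a_k$. So $A$ is exactly the set of minimizers of $a$, which is Eq. (2.3).

By Eq. (2.1), replacing $\hat y^{(j)}$ with a probability vector $\xi$ now changes $f$ by $\xi\cdot a-\min_l a_l\geq0$. $\square$

## 4 Application to inexact equilibria

A numerical integrator stops at a point where the right side $F(y)$ of (1.2) is small but usually nonzero. The inequality (3.2) applies there as well. It also allows $\hat d$ to be replaced by the largest support size $\hat r\leq\hat d$ of a block of $\hat y$. For a Boolean $\hat y$ we have $\hat r=1$, whereas $\hat d$ reaches several thousand in the star discrepancy instances of [7].

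**Proposition 4.1.** *Let $y\in[0,1]^n$ and $\hat y\in\bar{\mathcal X}$. Suppose that $0<\varepsilon<1/\hat r$ and $\|y-\hat y\|_\infty+\|F(y)\|_\infty\leq\varepsilon$, and put*

$$
h(s)=2L\varepsilon+T\ln\frac{s+\hat r\varepsilon}{1-\hat r\varepsilon},\quad s\in\{0,1\}.
$$

*If $h(1)<\mathsf g$, then $\hat y$ is a local optimum of $f$ in $\bar{\mathcal X}$. If also $h(0)<0$, then Eq. (2.3) holds.*

*Proof.* Keep $j,a,A,i,k$ as above, and take

$$
p=y^{(j)}+F(y)^{(j)}=\sigma\big(-\Phi^{(j)}(y);1/T\big).
$$

Then $\Phi^{(j)}_i(y)-\Phi^{(j)}_k(y)=T\ln(p_k/p_i)$ and $\big\||A|p-\chi^A\big\|_\infty\leq\hat r\varepsilon$. So (3.2) becomes

$$
0\leq a_i-a_k\leq h(\chi^A_k)\leq h(1).
$$

If $h(1)<\mathsf g$, every $i\in A$ minimizes $a$, and this is all that the last line of the previous proof uses. If $h(0)<0$, every minimizer $k$ lies in $A$. $\square$

Neither strict inequality can be relaxed to a weak one, even for exact equilibria.

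**Example 4.2.** Take two blocks of size two and

$$
f(x)=x^{(1)}\cdot x^{(2)}+\gamma\big(x^{(1)}_2+x^{(2)}_2\big).
$$

Then $\Phi^{(1)}(x)=x^{(2)}+(0,\gamma)$ and $\Phi^{(2)}(x)=x^{(1)}+(0,\gamma)$, so $L=1$. On $\bar{\mathcal X}$ the differences $\Phi^{(j)}_2-\Phi^{(j)}_1$ take the values $\gamma-1$, $\gamma$ and $\gamma+1$. The point with both blocks equal to $(u,1-u)$ is an equilibrium exactly when

$$
T\ln\frac{u}{1-u}=\gamma+1-2u.
\tag{4.1}
$$

Fix $0<\varepsilon\leq1/20$.

1. Let $\gamma=-1$ and $T=2\varepsilon/\ln(1/\varepsilon-1)$, so that $u=\varepsilon$ solves Eq. (4.1). Round both blocks to $(0,1)$. Then $\hat r=1$, $h(1)<1=\mathsf g$ and $h(0)=0$. Eq. (2.3) fails, because $\Phi^{(j)}(\hat y)=(0,0)$.

2. Let $T=1$ and $\gamma=2\varepsilon+\ln\frac{1+2\varepsilon}{1-2\varepsilon}\in(0,\frac12)$, so that $u=\frac12+\varepsilon$ solves Eq. (4.1). Round both blocks to $(\frac12,\frac12)$. Then $\hat r=\hat d=2$, $h(0)<0$ and $h(1)=\gamma=\mathsf g$. The rounded point is not a local optimum, because changing one block to $(1,0)$ lowers $f$ by $\gamma/2$.

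## 5 Conclusion and discussion

The criterion of Shao and Wu follows from the single inequality (3.2). Its gap condition keeps costly choices out of the support, and its other temperature condition keeps least-cost choices in. Example 4.2 shows that, with $\hat r$ in place of $\hat d$, the inequality loses nothing in either role.

As in [7], closeness to $\bar{\mathcal X}$ is a hypothesis, and it is not automatic at low temperature. For $\gamma=\frac12$, Eq. (4.1) has a root in $(\frac12,\frac34)$ that tends to $\frac34$ as $T\to0$. The distance from these equilibria to $\bar{\mathcal X}$ therefore tends to $\frac14$. A guarantee that the distance vanishes, the issue raised in [7, Remark 3.4], must thus be restricted to a subclass of equilibria, such as the stable ones. We have not addressed that question here.
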